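# Climbing out of the neighborhood: All minimax exponents for finite partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of a finite partial monitoring game is known to be of order $0$, $n^{1/2}$, $n^{2/3}$ or $n$. We extend this classification to a family of benchmarks containing both the standard one and Rustichini's, under which no game is hopeless. Every nontrivial game has minimax regret $\tilde\Theta(n^{2/(2+T)})$ for an explicit geometric invariant $T$, and we determine exactly which finite values $T$ takes. For the standard regret they are $0$, $1$ and $2$, which recovers the theorem of Lattimore and Szepesvári (2019a). For Rustichini's regret the exponent is always rational. The exponents above $1/2$ are precisely $2/3, 4/7, 8/15,\dots$, and every rational in $(0,2/5]$ also occurs.

## 1 Introduction

In partial monitoring a learner repeatedly plays a matrix game and sees only a feedback symbol in place of its loss. The basic problem is to read off the growth rate of the minimax regret from the loss and feedback matrices.

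When the benchmark is the best action in hindsight, this problem is solved. Building on Cesa-Bianchi et al. (2006), Foster and Rakhlin (2012), Antos et al. (2013) and Bartók et al. (2014), Lattimore and Szepesvári (2019a) showed that every finite game is trivial, easy, hard or hopeless. They later improved the constants and removed a logarithm for easy games (2019b, 2020). The classification does not distinguish good policies from bad ones in hopeless games, and they left a refinement for these games as an open problem.

The natural refinement is the regret of Rustichini (1999), whose benchmark knows only what the feedback could reveal. Lugosi et al. (2008) obtained the exponent $4/5$ for this regret, and Kwon and Perchet (2017) the worst-case optimal bound $O(n^{2/3})$. The closest work to ours is by Lattimore (2022). He expressed $\limsup_n \log(R_n^*)/\log(n)$ through an information ratio and found a finite game where it equals $4/7$, so the old list of rates is incomplete. His characterization does not identify which exponents are possible.

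**Contributions**

- We classify all finite games, for both regrets at once, by a single geometric invariant (Theorem 1). The bounds hold for every horizon and against adaptive adversaries. The theorem of Lattimore and Szepesvári (2019a) is a special case (Theorem 2).
- We determine the exact set of exponents for Rustichini's regret and construct a game for each of them (Theorem 3). Infinitely many lie strictly between $0$ and $1/2$.
- We show that logarithmic factors cannot be removed from the classification (Proposition 1).

**Problem setup.** Let $\mathcal P_d$ be the $d$-dimensional probability simplex. A game has a loss matrix $\mathcal L\in[0,1]^{K\times E}$ with rows $\ell_a$ and a feedback matrix $\Phi\in[F]^{K\times E}$. In round $t$ the adversary picks an outcome $i_t\in[E]$, which may depend on earlier rounds. Simultaneously the learner samples $A_t\sim P_t$, where $P_t\in\mathcal P_{K-1}$ is a function of its past actions and feedback. It then observes $\Phi_{A_ti_t}$. Let $u_t=e_{i_t}$ and $\bar u_n=\frac1n\sum_{t\le n}u_t$.

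For $u\in\mathcal U=\mathcal P_{E-1}$ put $S_{af}u=\sum_i u_i\mathbb 1\{\Phi_{ai}=f\}$. Then $S_au=(S_{af}u)_f$ is the law of the feedback of action $a$, and $S$ denotes the matrix with all rows $S_{af}$. The benchmark is specified by a matrix $M$ with $\ker M\subseteq\ker S$. For the game $G=(\mathcal L,\Phi,M)$ define
$$V(p,u)=\max\{p^\top\mathcal Lv: v\in\mathcal U,\ Mv=Mu\},\qquad V_*(u)=\min_{p\in\mathcal P_{K-1}}V(p,u),$$
$$R_n=\sum_{t=1}^n\mathcal L_{A_ti_t}-nV_*(\bar u_n),\qquad R_n^*(G)=\inf_{\text{policy}}\ \sup_{\text{adversary}}\mathbb E[R_n].$$
The *standard regret* is the case $M=I$ and *Rustichini's regret* is the case $M=S$.

The *gap* is $\Delta(p,u)=V(p,u)-V_*(u)\in[0,1]$. We call $p$ *optimal* at $u$ if $\Delta(p,u)=0$, and write $\mathcal O(u)$ for the set of such $p$. A game is *trivial* if some $p$ is optimal everywhere. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $G$. Finally, $\operatorname{Hel}(q,q')=\sum_f(\sqrt{q_f}-\sqrt{q'_f})^2$.

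**Example.** Matching pennies with constant feedback is hopeless for the standard regret. For Rustichini's regret it is trivial, since $V_*\equiv1/2$ and the uniform distribution is optimal everywhere.

**Cell decomposition.** The following facts are essentially Lemmas 1 and 8 of Lattimore (2022). Appendix A gives a proof for general $M$.

**Lemma 1.**

(a) *$V(p,\cdot)$ is concave and Lipschitz, uniformly in $p$. Also $V(\cdot,u)$ is a maximum of finitely many linear functions.*

(b) *There are $b_1,\dots,b_m\in\mathbb R^E$ with $V_*(u)=\min_j\langle b_j,u\rangle$. Call the polytopes $C_j=\{u\in\mathcal U:V_*(u)=\langle b_j,u\rangle\}$ cells. A finite set lies in one cell if and only if $V_*$ is affine on its convex hull.*

(c) *$\Delta(p,\cdot)$ is concave on each cell, each cell has a $p$ that is optimal throughout it, and $\mathcal O(u)$ takes finitely many values.*

**Observability.** We replace pairs of neighboring actions by objects with several scales. Consider a finite array of points $u_j^r\in\mathcal U$, with $r\in[N]$ and $j\in J$, together with *heights* $h_r\ge0$. The points with a fixed $r$ form a *rung* and those with a fixed $j$ form a *rail*. The pair $(a,f)$ *sees* rung $r$ if $S_{af}u_j^r$ is not constant in $j$. Let
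$$\kappa(a)=\min\{h_r:\text{no $p$ with $p_a>0$ is optimal at all points on rungs of height}\le h_r\},$$
$$\nu(a,f)=\min\{h_r: S_{af}u_j^r>0\text{ for some }j\}.$$
The array is a *ladder* if the following hold.

- **(L1)** Each rail lies in one cell.
- **(L2)** No $p$ is optimal at all points of the array.
- **(L3)** If $(a,f)$ sees rung $r$, then $h_r\ge1+\frac12(\kappa(a)+\nu(a,f))$.

The height of a ladder is $\max_rh_r$. Let $T(G)$ be the infimum of the heights of all ladders, with $T(G)=\infty$ if there are none.

To interpret this, turn each rail into an environment by mixing its points with weights $\tau^{h_r}$, for small $\tau$. Playing $a$ then costs about $\tau^{\kappa(a)}$ in some environment, and symbol $f$ has probability about $\tau^{\nu(a,f)}$. Detecting rung $r$ through $(a,f)$ costs about $\tau^{\kappa(a)+\nu(a,f)-2h_r}$, which is at least $\tau^{-2}$ by (L3). By (L2), detecting nothing costs about $n\tau^T$. The two costs balance at $n^{2/(2+T)}$.

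## 2 Classification theorem

**Theorem 1.** *If $G$ is trivial, then $R_n^*(G)=0$. Otherwise let $\alpha=2/(2+T(G))\in[0,1]$. Then for all $n\ge2$,*
$$n^\alpha\ \lesssim\ R_n^*(G)\ \lesssim\ n^\alpha(\log n)^{\max\{0,\,2-3\alpha\}}.$$

For the standard regret the invariant reduces to the usual observability conditions, which are recalled in Appendix D.

**Theorem 2.** *Let $M=I$. If there are no neighboring actions, then $G$ is trivial. Otherwise*
$$T(G)=\begin{cases}2,&\text{if $G$ is locally observable;}\\ 1,&\text{if $G$ is globally but not locally observable;}\\ 0,&\text{if $G$ is not globally observable.}\end{cases}$$

Theorem 1 gives $\tilde\Theta(\sqrt n)$, $\Theta(n^{2/3})$ and $\Theta(n)$ in these three cases. In the first it keeps a factor $\sqrt{\log n}$, which Lattimore and Szepesvári (2019b) removed for oblivious adversaries.

Call a finite nonempty set $\Sigma\subset[0,\infty)$ *balanced* if every nonzero $s\in\Sigma$ can be written as
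$$s=1+\tfrac12(s'+s'')\qquad\text{with } s',s''\in\Sigma,\quad s'\le s''.\tag{1}$$
Then $s'\le s-1$, so $0\in\Sigma$. We allow $s''\ge s$. After halving, (1) is the operation that generates the fusible numbers (Erickson et al., 2021), except that circular definitions are permitted here.

**Theorem 3.** *For Rustichini's regret, the finite values of $T(G)$ are exactly the nonzero maxima of balanced sets. Consequently:*

(a) *Every exponent $\alpha$ is rational.*

(b) *The exponents larger than $1/2$ are exactly $2^d/(2^{d+1}-1)$ for $d=1,2,\dots$*

(c) *The exponent $1/2$ occurs, and the largest exponent below it is $8/17$.*

(d) *Every rational number in $(0,2/5]$ occurs.*

**Proposition 1.** *There is a game with $M=S$ and $\alpha=4/7$ for which $R_n^*(G)\gtrsim n^{4/7}(\log n)^{1/7}$.*

The upper bound of Theorem 1 is proved in Section 3 and the lower bound in Appendix C. Theorem 3 is proved in Section 4, Theorem 2 in Appendix D and Proposition 1 in Appendix F.

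**Remark 1.** For $M=I$ the lower bound uses i.i.d. outcomes, so Theorem 1 also holds for oblivious adversaries. For any $M$ it holds for the regret analyzed by Lattimore (2022), where distributions $x_t$ are fixed in advance and the learner is charged $V(P_t,x_t)$. See Appendix C.

## 3 Algorithm for all games

For fixed $n$ the interaction is a finite zero-sum game with perfect recall. By the minimax theorem and the equivalence of mixed and behavioral strategies (Kuhn, 1953), it suffices to bound the regret against each *known* randomized adversary. This route follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019b), who build on Russo and Van Roy (2016).

**Preprocessing.** Let $\Omega$ be the finite set of deterministic adversaries, which map past actions to the next outcome. Fix a prior $Q_0$ on $\Omega$ and let $Q_t$ be the posterior after round $t$. Define $L_t\in\mathbb R^m$ by $L_{tj}=\sum_{s\le t}\langle b_j,u_s\rangle$, so that $\min_jL_{nj}=nV_*(\bar u_n)$. Given the learner's first $t-1$ rounds, both $u_t$ and $L_t$ are functions of $\omega\in\Omega$, and $A_t$ is independent of $\omega$.

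**Trading regret for information.** The geometry enters through the next lemma, proved in Appendix B. Inequalities of this form underlie the information ratio (Lattimore and György, 2021) and the decision-estimation coefficient (Foster et al., 2021).

**Lemma 2.** *There is a constant $\Gamma$ depending only on $G$ with the following property. For all $0\le H<T(G)$, $\tau\in(0,1)$, $\Lambda\ge1$, $\mu\in\mathcal P_{m-1}$ and $x_0,\dots,x_m\in\mathcal U$, some $p\in\mathcal P_{K-1}$ satisfies*
$$\sum_{j=1}^m\mu_j\Delta(p,x_j)\le\frac{\tau^H}{\Lambda}+\frac{\Gamma}{\tau^2}\,\mathcal I(p),\qquad \mathcal I(p)=\sum_{j=1}^m(1+\Lambda^2\mu_j)\sum_{a=1}^Kp_a\operatorname{Hel}(S_ax_j,S_ax_0).\tag{2}$$

**The potential.** Let $n\ge\max\{8,m\}$, $\Lambda=\log n$ and $\gamma=6\Gamma/\tau^2$. For a distribution $Q$ on $\Omega$ and $\xi:\Omega\to[1/n,1]$, let
$$\psi_Q(\xi)=\log\mathbb E_Q[\xi]+\Lambda\log\mathbb E_Q[\xi^{1-1/\Lambda}]+\Lambda^2\sqrt{\mathbb E_Q[\xi]}+\Lambda^2\,\mathbb E_Q[\sqrt\xi].$$
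This quantity lies in $[-\Lambda^2,2\Lambda^2]$. With $\mathcal D=\mathcal P_{m-1}\cap[1/n,1]^m$ and $L:\Omega\to\mathbb R^m$, define
$$\Psi(Q,L)=\max_{\rho:\Omega\to\mathcal D}\Big\{-\mathbb E_Q\langle\rho,L\rangle+\gamma\sum_{j=1}^m\psi_Q(\rho_j)\Big\}.\tag{3}$$

> **Algorithm 1.** Input: $Q_0$, $\tau$, $H$. For $t=1,\dots,n$:
>
> 1. Find $\rho$ attaining $\Psi(Q_{t-1},L_t)$.
> 2. With expectations under $Q_{t-1}$, set $x_0=\mathbb E[u_t]$, $\mu_j=\mathbb E[\rho_j]$ and $x_j=\mathbb E[\rho_ju_t]/\mu_j$.
> 3. Choose $P_t$ satisfying (2), sample $A_t\sim P_t$ and update the posterior.

**Remark 2.** The usual Bayesian analysis tracks the posterior of the best cell in hindsight. Against an adaptive adversary that cell depends on future actions, so we use a soft assignment $\rho$ that is recomputed in every round. Foster et al. (2022) handle adaptive adversaries differently, with exponential weights. The logarithmic term in $\psi$ comes from Lattimore (2022), and adding potentials together is a familiar device (Bubeck et al., 2018; Tsuchiya et al., 2024).

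**Theorem 4.** *For every prior, $\tau\in(0,1)$ and $0\le H<T(G)$, Algorithm 1 satisfies*
$$\mathbb E[R_n]\le\frac{n\tau^H}{\Lambda}+\frac{18m\Gamma\Lambda^2}{\tau^2}+2m\max_j\|b_j\|_\infty.$$

The proof needs one property of $\psi$, which is established in Appendix E.

**Lemma 3.** *Let $\sigma$ be a function on $\Omega$, let $\xi,\xi':\Omega\to[1/n,1]$ and put $\mu=\mathbb E_Q[\xi]$. Let $q$ and $q^\xi$ be the laws of $\sigma$ under $Q$ and under $\xi Q/\mu$. Then*
$$\mathbb E_Q\big[\psi_{Q(\cdot\mid\sigma)}(\xi')\big]\le\psi_Q(\xi)+\langle\nabla\psi_Q(\xi),\xi'-\xi\rangle-\frac{1+\Lambda^2\mu}{6}\operatorname{Hel}(q^\xi,q).$$

*Proof of Theorem 4.* Write $\mathbb E_{t-1}$ for the expectation given the learner's first $t-1$ rounds. Since $x_0=\sum_j\mu_jx_j$,
$$\mathbb E_{t-1}[\mathcal L_{A_ti_t}]=P_t^\top\mathcal Lx_0\le\sum_j\mu_jV(P_t,x_j).\tag{4}$$
The maximizer $\rho$ is feasible in the definition of $\Psi(Q_{t-1},L_{t-1})$, so
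$$\Psi(Q_{t-1},L_t)-\Psi(Q_{t-1},L_{t-1})\le-\sum_j\mu_j\langle b_j,x_j\rangle\le-\sum_j\mu_jV_*(x_j).\tag{5}$$

Now condition on $A_t=a$. The feedback $\sigma=\Phi_{ai_t}$ is a function on $\Omega$ and $Q_t=Q_{t-1}(\cdot\mid\sigma)$. The possible posteriors have disjoint supports, so a single $\rho':\Omega\to\mathcal D$ attains $\Psi(Q_t,L_t)$ for all of them. Apply Lemma 3 with $Q=Q_{t-1}$, $\xi=\rho_j$ and $\xi'=\rho'_j$, for which $q=S_ax_0$ and $q^\xi=S_ax_j$.

After substitution in (3), the terms linear in $\rho'-\rho$ add up to the directional derivative of the objective at its maximizer $\rho$. This derivative is nonpositive. Averaging over $a$ therefore gives
$$\mathbb E_{t-1}[\Psi(Q_t,L_t)]\le\Psi(Q_{t-1},L_t)-\frac\gamma6\,\mathcal I(P_t).\tag{6}$$
Adding (4), (5) and (6) and using (2),
$$\mathbb E_{t-1}\big[\mathcal L_{A_ti_t}+\Psi(Q_t,L_t)\big]-\Psi(Q_{t-1},L_{t-1})\le\tau^H/\Lambda.$$

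At the start, $\Psi(Q_0,0)\le2m\gamma\Lambda^2$. At the end, take $\rho=(1-m/n)e_{j^*}+\mathbf 1/n$, where $j^*(\omega)$ minimizes $L_{nj}(\omega)$. This shows that
$$\Psi(Q_n,L_n)\ge-\mathbb E_n[nV_*(\bar u_n)]-2m\max_j\|b_j\|_\infty-m\gamma\Lambda^2.$$
Summing over $t$ completes the proof. ∎

*Proof of the upper bound in Theorem 1.* If $p$ is optimal everywhere, then always playing $p$ gives $\mathbb E[R_n]=n\,\mathbb E[p^\top\mathcal L\bar u_n-V_*(\bar u_n)]\le0$. If $T=0$, use $R_n\le n$. The same bound handles any bounded range of $n$, so let $n$ be large.

If $0<T<\infty$, let $H\uparrow T$ in Theorem 4 and choose $\tau=(\Lambda^3/n)^{1/(2+T)}$. Both main terms are then of order $n^\alpha\Lambda^{2-3\alpha}$. If $T=\infty$, choose $\tau=1/2$ and let $H\to\infty$. ∎

## 4 Games with a prescribed exponent

The next lemma, proved in Appendix A, shows that only nonzero maxima of balanced sets can occur in Theorem 3.

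**Lemma 4.** *If $T(G)<\infty$, then it is attained by a ladder whose set of heights is balanced. If $M=S$, then $T(G)\ge1$.*

For the converse, fix a balanced set $\Sigma$ with $\Sigma_+=\Sigma\setminus\{0\}$ nonempty, and fix a representation (1) for each $s\in\Sigma_+$. We use the following maximum principle twice.

**Lemma 5.** *If $\delta:\Sigma\to\mathbb R$ satisfies $\delta_s\le\frac12(\delta_{s'}+\delta_{s''})$ for all $s\in\Sigma_+$, then $\max_s\delta_s=\delta_0$.*

*Proof.* If a nonzero $s$ is a maximizer, then so is $s'<s$. Hence the smallest maximizer is $0$. ∎

**The game.** An outcome is a family of bits $(X_s,Y_s,Z_s)_{s\in\Sigma_+}$ satisfying
$$X_s\le Z_s\le W_{s'},\qquad Y_s\le W_{s'},\qquad\text{where } W_s=Z_s-X_s\text{ and }W_0=1.\tag{7}$$
For each $s\in\Sigma_+$ there are six actions, each with a *penalty*.

- Three *silent* actions have constant feedback and penalties $(Y_s-Z_s)^+$, $(X_s-Y_s)^+$ and $W_s$.
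- Three *probes* reveal $X_s$, $Y_s$ and $Z_s$ respectively. Each has penalty $W_{s''}$.

Let $k=|\Sigma_+|$ and $D=\sum_s[(Y_s-Z_s)^++(X_s-Y_s)^+]\in[0,k]$. The loss of an action is $(\text{penalty}-D+k)/(k+1)$. Call this game, with $M=S$, $G_\Sigma$.

In the $4/7$ game of Lattimore (2022), one unknown parameter sets the price of observing another. Here $W_{s''}$ plays that role, while $W_{s'}$ also controls the variance of the observation.

**Computing the gaps.** Write $x_s,y_s,z_s,w_s$ for the means under $u$. They carry the same information as $Su$ and satisfy (7).

Conversely, take any nonnegative numbers satisfying (7), and generate bits in increasing order of $s$. If $W_{s'}=0$, set the three bits to zero. Otherwise draw an independent $\xi$ uniformly from $[0,w_{s'}]$ and let $X_s,Y_s,Z_s$ be the indicators of $\xi<x_s$, $\xi<y_s$ and $\xi<z_s$. The resulting law has the given means, and
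$$\mathbb E(Y_s-Z_s)^+=(y_s-z_s)^+,\qquad\mathbb E(X_s-Y_s)^+=(x_s-y_s)^+.$$

By Jensen's inequality no law with these means has smaller values. These terms enter every expected loss with nonpositive coefficients, and the remaining terms are determined by the means. So this law maximizes all losses simultaneously. Since $x_s\le z_s$, some penalty vanishes at the means. Evaluating $D$ and the penalties at the means, we get
$$V_*(u)=\frac{k-D}{k+1},\qquad\Delta(p,u)=\frac1{k+1}\sum_ap_a\,\text{penalty}_a.\tag{8}$$
By Lemma 1(b), a finite set lies in one cell if and only if none of the functions $y_s-z_s$ and $x_s-y_s$ takes both a positive and a negative value on it.

**Lemma 6.** $T(G_\Sigma)=\max\Sigma$.

*Proof.* **Step 1: Building a ladder.** Use two rails, labeled $\pm$, and one rung at each height $h\in\Sigma$. On that rung define the means recursively by
$$(x_s,y_s,z_s)=\begin{cases}w_{s'}\cdot(\tfrac13,\ \tfrac12\pm\tfrac12,\ \tfrac23),&s\le h;\\ w_{s'}\cdot(\tfrac12,\ \tfrac12,\ \tfrac12),&s>h.\end{cases}$$
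The sign criterion gives (L1). Both rails have the same $w_s$, which is positive exactly when $s\le h$. On the top rung every action has a positive penalty on some rail, which gives (L2).

Rung $h$ can only be seen by a probe $a$ belonging to some $s\le h$. This probe has a positive penalty on rung $s''$, so $\kappa(a)\le s''$. On rung $s'$ its bit has mean $w_{s'}/2\in(0,1)$, so $\nu(a,f)\le s'$ for both symbols. Now (L3) follows from (1).

**Step 2: No ladder is lower.** Take any ladder. For $s\in\Sigma$ let $H_s$ be the least height of a rung containing a point with $w_s>0$. For $s\neq0$ such a rung exists by (L2), applied to the third silent action.

Fix $s\in\Sigma_+$. Apply (L2) to the first two silent actions and then use (L1). Some rail has $y_s\ge z_s$ throughout, and some rail has $x_s\ge y_s$ throughout. On a rung where $(x_s,y_s,z_s)$ is constant we therefore have $x_s\ge y_s\ge z_s$, and so $w_s=0$. Hence the rung defining $H_s$ is seen by $(a,1)$ for some probe $a$ belonging to $s$.

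This probe is optimal wherever $w_{s''}=0$, so $\kappa(a)\ge H_{s''}$. Its bit vanishes wherever $w_{s'}=0$, so $\nu(a,1)\ge H_{s'}$. By (L3),
$$H_s\ge1+\tfrac12(H_{s'}+H_{s''}).$$
Lemma 5 with $\delta_s=s-H_s$ gives $s-H_s\le-H_0\le0$ for all $s$. The ladder therefore has height at least $\max\Sigma$. ∎

*Proof of Theorem 3.* The first claim follows from Lemmas 4 and 6.

(a) The elements of a balanced set solve the linear system $h_0=0$, $h_s=1+\frac12(h_{s'}+h_{s''})$, which has rational coefficients. By Lemma 5 the solution is unique, so it is rational.

(b) Nonzero elements are at least $1$. If $0<s<2$, then (1) forces $s'=0$ and $s''=2s-2<s$. By induction $s=2-2^{1-d}$ for some $d\ge1$. Conversely, $\{2-2^{1-i}:0\le i\le d\}$ is balanced.

(c) The sets $\{0,1,2\}$ and $\{0,1,\frac32,\frac94\}$ are balanced. Suppose $s=\max\Sigma>2$. Then $s'\ne0$, since otherwise $s\le1+s/2$. Hence $s'\ge1$ and $s''>1$. By the proof of (b), $s''\ge3/2$, so $s\ge9/4$.

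(d) Let $T\ge3$ be rational with denominator $q$, and put $\Sigma=\{0,1\}\cup([2,T]\cap\frac1q\mathbb Z)$. Then (1) holds with
$$(s',s'')=\begin{cases}(0,\,2s-2),&s\le5/2;\\ (1,\,2s-3),&5/2<s<3;\\ (s-1,\,s-1),&s\ge3.\end{cases}$$
The numbers $2/(2+T)$ obtained this way are all the rationals in $(0,2/5]$. ∎

## 5 Summary and open problems

One invariant determines the minimax exponent of every finite game under both notions of regret, and balanced sets describe its possible values. The exact logarithmic factor remains open. For the game in Proposition 1 its power lies between $1/7$ and $2/7$. Our upper bound passes through the minimax theorem, so it would be useful to have an efficient policy with the same guarantee.

When $M\neq I$, our lower bound lets the adversary adapt the part of the outcome distribution that the feedback cannot reveal. We do not know whether the exponent can drop if the whole outcome sequence must be fixed in advance.

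## A Properties of cells and ladders

We use the following case of Hoffman's (1952) bound. For every matrix $W$ with $E$ columns there is a constant $c_W$ such that, for all $u,v\in\mathcal U$, some $u'\in\mathcal U$ satisfies
$$Wu'=Wv\qquad\text{and}\qquad\|u'-u\|_1\le c_W\|Wu-Wv\|_\infty.\tag{9}$$

*Proof of Lemma 1.* (a) Concavity follows by mixing maximizers. If $v$ attains $V(p,u)$ and $\tilde u\in\mathcal U$, then (9) gives $\tilde v\in\mathcal U$ with $M\tilde v=M\tilde u$ and $\|\tilde v-v\|_1\lesssim\|\tilde u-u\|_1$. This proves the Lipschitz property. For fixed $u$, the maximum defining $V(p,u)$ may be taken over the vertices of a fixed polytope.

(b) By the minimax theorem, $V_*(u)=\max\{\min_a\langle\ell_a,v\rangle:v\in\mathcal U,\ Mv=Mu\}$. Its hypograph is a projection of a polyhedron, so $V_*$ is a minimum of finitely many affine functions. On the simplex, affine functions are linear.

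Clearly $V_*$ is affine on each cell. Conversely, suppose it is affine on the convex hull of a finite set, and let $C_j$ contain the average of that set. On the hull, $\langle b_j,\cdot\rangle-V_*$ is affine and nonnegative, and it vanishes at the average. It therefore vanishes on the whole set.

(c) Concavity follows from (a), since $V_*$ is linear on a cell. A nonnegative concave function that vanishes at a relative interior point of a face vanishes on that face. So $\mathcal O(u)$ is constant on the relative interior of each face of each cell. Also, any $p$ that is optimal at a relative interior point of a cell is optimal throughout it. ∎

*Proof of Lemma 4.* The *type* of a rung consists of three sets: the $p$ that are optimal at all its points, the pairs that see it, and the pairs with positive probability somewhere on it. By Lemma 1(c) there are finitely many types. Conditions (L2) and (L3) depend only on the types and heights.

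If two rungs share a type, deleting the higher one (either one in a tie) changes neither $\kappa$ nor $\nu$. It therefore suffices to consider finitely many arrays, one for each set of types that occurs in a ladder.

For a fixed array, $\kappa(a)$ and $\nu(a,f)$ are minima of maxima of coordinates of $h=(h_r)$. They are continuous and nondecreasing in $h$. The set of $h\ge0$ satisfying (L3) is thus closed, and $T(G)$ is attained.

For an optimal array, minimize $\sum_rh_r$ subject to (L3) and $0\le h_r\le T(G)$. Suppose $h_r>0$ and (L3) is strict for every pair that sees rung $r$. Then $h_r$ can be lowered slightly, and by monotonicity no other constraint is violated. This contradicts minimality. So each nonzero height equals $1+\frac12(\kappa(a)+\nu(a,f))$ for some pair, where $\kappa(a)$ and $\nu(a,f)$ are themselves heights.

Finally let $M=S$ and suppose a ladder has height less than $1$. By (L3) no rung is seen, so $\mathcal O(u)$ is constant along each rung. A $p$ that is optimal throughout the cell of one rail is then optimal at every point, contradicting (L2). ∎

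## B Proof of Lemma 2

Write $g(p)=\sum_j\mu_j\Delta(p,x_j)$ and $\beta_j=1+\Lambda^2\mu_j$. We may assume that
$$\mathcal I(p)\le\tau^2g(p)/\Gamma\qquad\text{for all }p,\tag{10}$$
since any $p$ violating (10) satisfies (2). The hidden constants below do not depend on $\Gamma$, which will be chosen large.

**Step 1: Decomposition.** Choose a cell containing each $x_j$, and a weak sign for each number $S_{af}(x_j-x_0)$. The tuples in $\mathcal U^{m+1}$ consistent with these choices form a polytope. Only finitely many polytopes arise in this way, so their vertices form a finite set that depends only on $G$. Write
$$(x_j)_{j=0}^m=\sum_{r=1}^N\lambda_r(v_j^r)_{j=0}^m,\qquad\lambda_1\ge\dots\ge\lambda_N>0,$$
as a convex combination of $N\lesssim1$ vertices of the chosen polytope. Put $\lambda_{N+1}=0$ and define $h_r\in[0,\infty]$ by $\lambda_r=\tau^{h_r}$. Let rung $r$ consist of the points
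$$u_j^r=\frac{\sum_{s\le r}\lambda_sv_j^s}{\sum_{s\le r}\lambda_s},\qquad\text{which satisfy}\quad\|u_j^r-x_j\|_1\lesssim\lambda_{r+1}.\tag{11}$$

**Step 2: Bounding the feedback differences.** Let $k(a)$ be the least $r$ such that no $p$ with $p_a>0$ is optimal at all points of rungs $1,\dots,r$. Let $l(a,f)$ be the least $r$ such that $S_{af}u_j^r>0$ for some $j$. Either index is $N+1$ if there is no such $r$.

Some $p$ with $p_a>0$ is optimal on all rungs before $k(a)$. There are finitely many intersections of sets $\mathcal O(u)$, so we can choose it with $p_a\gtrsim1$. By (11) and Lemma 1(a), $g(p)\lesssim\lambda_{k(a)}$. When $k(a)=1$ this holds because $g\le1\le N\lambda_1$. In the same way, $\max_{0\le j\le m}S_{af}x_j\lesssim\lambda_{l(a,f)}$.

Applying (10) to this $p$ gives, for $j\in[m]$,
$$|S_{af}(x_j-x_0)|^2\le4\Big(\max_{0\le i\le m}S_{af}x_i\Big)\operatorname{Hel}(S_ax_j,S_ax_0)\lesssim\frac{\tau^2\lambda_{k(a)}\lambda_{l(a,f)}}{\Gamma\beta_j}.$$
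With $\theta(a,f)=1+\frac12(h_{k(a)}+h_{l(a,f)})$, this reads
$$|S_{af}(x_j-x_0)|\lesssim\frac{\tau^{\theta(a,f)}}{\sqrt{\Gamma\beta_j}}.\tag{12}$$

Suppose $(a,f)$ sees rung $r$. Then $S_{af}(v_j^s-v_0^s)\ne0$ for some $j$ and some $s\le r$. All vertices obey the same sign constraints, so there is no cancellation and $|S_{af}(x_j-x_0)|\gtrsim\lambda_s\ge\tau^{h_r}$. Comparing with (12), for large enough $\Gamma$,
$$(a,f)\text{ sees rung }r\quad\Longrightarrow\quad h_r\ge\theta(a,f).\tag{13}$$

**Step 3: Adding a top rung.** Apply (9) to the rows $S_{af}$ with $\theta(a,f)>H$. There are finitely many possible sets of rows, so the constant depends only on $G$. By (12) we obtain $y_1,\dots,y_m\in\mathcal U$ with
$$S_{af}y_j=S_{af}x_0\ \text{ whenever }\theta(a,f)>H,\qquad\|y_j-x_j\|_1\lesssim\frac{\tau^H}{\sqrt{\Gamma\beta_j}}.\tag{14}$$
Put $y_0=x_0$. Form a new array from the rungs with $h_r\le H$ and the rung $(y_j)_{j=0}^m$, placed at height $H$.

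This array satisfies (L1). Fix $j$, let $C_i$ be a cell containing $y_j$ and put $\phi=\langle b_i,\cdot\rangle-V_*\ge0$. The function $\phi$ is Lipschitz, vanishes at $y_j$ and is linear on the cell chosen for $x_j$. Hence
$$\sum_s\lambda_s\phi(v_j^s)=\phi(x_j)\lesssim\tau^H/\sqrt\Gamma.$$
If $h_s\le H$, then $\lambda_s\ge\tau^H$ and so $\phi(v_j^s)\lesssim1/\sqrt\Gamma$. The possible values of $\phi(v_j^s)$ form a finite set depending only on $G$. For large enough $\Gamma$ it follows that $\phi(v_j^s)=0$, so rail $j$ lies in $C_i$.

**Step 4: Putting it together.** Suppose the new array satisfies (L2). We claim that $\kappa(a)\le h_{k(a)}$. If $h_{k(a)}\le H$, this holds because rungs $1,\dots,k(a)$ were kept. Otherwise it holds because $\kappa(a)\le H$. Likewise $\nu(a,f)\le h_{l(a,f)}$ for every pair that sees a rung of the new array. For such pairs,
$$1+\tfrac12(\kappa(a)+\nu(a,f))\le\theta(a,f).$$
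Then (L3) follows from (13) for the old rungs and from (14) for the new one. We have built a ladder of height $H<T(G)$, which is impossible.

Hence (L2) fails, and some $p$ is optimal at every $y_j$. By Lemma 1(a), (14) and $\beta_j\ge\Lambda^2\mu_j$,
$$g(p)\lesssim\sum_{j=1}^m\frac{\mu_j\tau^H}{\sqrt{\Gamma\beta_j}}\le\sqrt{\frac m\Gamma}\cdot\frac{\tau^H}{\Lambda}.$$
For large enough $\Gamma$ this gives $g(p)\le\tau^H/\Lambda$. ∎

## C Lower bounds

Fix a policy and $x_1,\dots,x_n\in\mathcal U$. Consider the adversary that computes $P_t$, picks $v_t$ attaining $V(P_t,x_t)$ and samples $i_t\sim v_t$. Since $Mv_t=Mx_t$, the feedback has conditional law $S_{A_t}x_t$, and $M\,\mathbb E[\bar u_n]=M\frac1n\sum_tx_t$. By concavity of $V_*$,
$$\mathbb E[R_n]\ge\mathbb E\Big[\sum_{t=1}^nV(P_t,x_t)\Big]-nV_*\Big(\frac1n\sum_{t=1}^nx_t\Big).\tag{15}$$
The right-hand side is the regret studied by Lattimore (2022), so our upper bound applies to it.

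We bound it from below using constant sequences $x_t=x$. Call this *environment $x$*. The right-hand side of (15) is then $\mathbb E\sum_t\Delta(P_t,x)\ge0$, and for $M=I$ the outcomes are i.i.d. This justifies Remark 1 and completes the proof for trivial games.

In a nontrivial game, finitely many sets $\mathcal O(x)$ have empty intersection. By compactness $\min_p\max_x\Delta(p,x)>0$, so the first round alone gives $R_n^*\gtrsim1$. This settles the case $T=\infty$. From now on $T<\infty$.

**Step 1: Defining the alternatives.** Fix the ladder from Lemma 4, whose lowest height is $0$. Let $\tau=n^{-1/(2+T)}$ and, for $j\in J$, define
$$x_j=\frac{\sum_r\tau^{h_r}u_j^r}{\sum_r\tau^{h_r}},\qquad\bar x=\frac1{|J|}\sum_{j\in J}x_j,\qquad g(p)=\sum_{j\in J}\Delta(p,x_j).$$
The denominator lies in $[1,N]$. By (L1) and Lemma 1(c), for every action $a$,
$$g(p)\ge\frac{\tau^{\kappa(a)}}N\sum_{j\in J}\ \sum_{r:\,h_r\le\kappa(a)}\Delta(p,u_j^r).$$
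The double sum is a nonnegative piecewise linear function of $p$ that does not depend on $n$. It is positive whenever $p_a>0$. Checking the finitely many vertices of its linear pieces shows that it is $\gtrsim p_a$. Averaging over $a$,
$$g(p)\gtrsim\sum_ap_a\tau^{\kappa(a)}\ge\tau^T.\tag{16}$$

**Step 2: Calculating the relative entropy.** If $(a,f)$ sees no rung, then $S_{af}x_j=S_{af}\bar x$. Otherwise (L3) gives $|S_{af}(x_j-\bar x)|\lesssim\tau^{1+(\kappa(a)+\nu(a,f))/2}$, while $S_{af}\bar x\gtrsim\tau^{\nu(a,f)}$. Bounding the relative entropy by the $\chi^2$-divergence and using (16),
$$\sum_ap_a\operatorname{KL}(S_ax_j,S_a\bar x)\lesssim\tau^2\sum_ap_a\tau^{\kappa(a)}\lesssim\tau^2g(p).\tag{17}$$

**Step 3: Comparing the regret.** We use a stopping argument adapted from Lattimore (2022, Section 3). Let $B=c\tau^{-2}=cn\tau^T$ for a small constant $c>0$. Let $t_*$ be the first round with $\sum_{t\le t_*}g(P_t)\ge B$. By (16), $t_*\le n$ always.

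Since $P_t$ is predictable, $t_*-1$ is a stopping time. Let $\mathbb P_j$ and $\bar{\mathbb P}$ be the laws of the actions and feedback up to that time in environments $x_j$ and $\bar x$. The chain rule and (17) give
$$\operatorname{KL}(\mathbb P_j,\bar{\mathbb P})\lesssim\tau^2B=c.$$
For small $c$, Pinsker's inequality bounds the total variation distance by $1/(2|J|)$.

The events $\mathcal E_j=\{\sum_{t\le t_*}\Delta(P_t,x_j)\ge B/|J|\}$ are determined by the stopped history, and at least one of them always occurs. So $\bar{\mathbb P}(\mathcal E_j)\ge1/|J|$ for some $j$, and then $\mathbb P_j(\mathcal E_j)\ge1/(2|J|)$. Gaps are nonnegative, so the regret in environment $x_j$ is at least $B/(2|J|^2)\gtrsim n^{2/(2+T)}$. ∎

## D Proof of Theorem 2

For $M=I$, a distribution is optimal at $u$ exactly when it is supported on optimal actions. Let $C_a$ be the set where action $a$ is optimal. The action is *Pareto optimal* if $\dim C_a=E-1$, and the sets $C_a$ of these actions serve as the cells.

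Two Pareto optimal actions are *neighbors* if $\dim(C_a\cap C_b)=E-2$. In that case let $\mathcal N_{ab}=\{c:C_a\cap C_b\subseteq C_c\}$. For each $c\in\mathcal N_{ab}$, the vector $\ell_c$ is a convex combination of $\ell_a$ and $\ell_b$ (Bartók et al., 2014, Lemma 11).

The game is *globally observable* if, for all neighbors $a,b$, the vector $\ell_a-\ell_b$ is in the span of the rows $S_{cf}$. It is *locally observable* if the rows with $c\in\mathcal N_{ab}$ suffice.

Identify Pareto optimal actions with equal losses. A generic segment between two cells shows that any two of them are joined by a path of neighbors. If both are optimal at a point $y$, taking the segment close to $y$ gives a path of actions that are all optimal at $y$. In particular, a game without neighbors has one cell and is trivial.

**Step 1: Upper bounds on $T$.** Let $a,b$ be neighbors and let $u$ be in the relative interior of $C_a\cap C_b$. The hyperplane separating the two cells meets the relative interior of $\mathcal U$, so all coordinates of $u$ are positive. The actions optimal at $u$ are exactly those in $\mathcal N_{ab}$.

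Take a small $w$ with $\sum_iw_i=0$ and $\langle\ell_a-\ell_b,w\rangle>0$. Then $u-w\in C_a$ and $u+w\in C_b$, and no action is optimal at both points. Place the rung $(u,u)$ at height $0$ and the rung $(u-w,u+w)$ at height $h$. Conditions (L1) and (L2) hold. Moreover $\nu=0$ for every pair that sees a rung, $\kappa\le h$, and $\kappa(c)=0$ for $c\notin\mathcal N_{ab}$.

So $h=2$ always satisfies (L3). If local observability fails at $(a,b)$, choose $w$ in the kernel of all $S_{cf}$ with $c\in\mathcal N_{ab}$, and then $h=1$ works. If global observability fails at $(a,b)$, choose $w\in\ker S$, and then $h=0$ works. In both cases $\sum_iw_i=\sum_fS_{af}w=0$ holds automatically.

**Step 2: Lower bounds on $T$.** Suppose a globally observable game has a ladder of height less than $1$, or a locally observable game has one of height less than $2$. Order the rungs by height. Let $\Pi_j^r$ be the set of Pareto optimal actions that are optimal at $u_j^1,\dots,u_j^r$. It is nonempty by (L1). We show by induction that it does not depend on $j$, which contradicts (L2) at $r=N$.

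The claim is clear for $r=0$. Assume it for $r$ and write $\Pi^r$ for the common set. For $r\ge1$ this is the set of Pareto optimal actions that are optimal at the average of $u_j^1,\dots,u_j^r$. So for every $r\ge 0$ it is connected by neighbors. Let $a,b\in\Pi^r$ be neighbors.

In the first case no pair sees rung $r+1$. In the second case each $c\in\mathcal N_{ab}$ is optimal on the first $r$ rungs, so $\kappa(c)\ge h_{r+1}$. Since $h_{r+1}<1+h_{r+1}/2$, no pair $(c,f)$ sees rung $r+1$.

In either case, observability shows that $\langle\ell_a-\ell_b,u_j^{r+1}\rangle$ does not depend on $j$. By connectedness, neither does $\operatorname{argmin}_{a\in\Pi^r}\langle\ell_a,u_j^{r+1}\rangle$. This set equals $\Pi_j^{r+1}$, because the latter is nonempty. ∎

## E Proof of Lemma 3

All expectations are under $Q$. Let $\mu_\sigma=\mathbb E[\xi\mid\sigma]$ and $\mu'_\sigma=\mathbb E[\xi'\mid\sigma]$, and put
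$$A=\mathbb E\big[(\sqrt{\mu'_\sigma}-\sqrt\mu)^2\big],\qquad B=\mathbb E\big[(\sqrt{\xi'}-\sqrt\xi)^2\big].$$
For each of the four terms of $\psi$ we bound the *deficit*, meaning the amount by which its contribution to the left-hand side falls below its linearization at $\xi$.

**First term.** Use $\log z\le z-1-(\sqrt z-1)^2$ with $z=\mu'_\sigma/\mu$. The deficit is at least $A/\mu$.

**Second term.** Let $\varepsilon=1/\Lambda\le1/2$. The weighted AM–GM inequality gives the refined Young inequality of Kittaneh and Manasrah (2010),
$$z^{1-\varepsilon}\le(1-2\varepsilon)z+2\varepsilon\sqrt z=1+(1-\varepsilon)(z-1)-\varepsilon(\sqrt z-1)^2.$$
Take $z=\xi'/\xi$, multiply by $\xi^{1-\varepsilon}$ and note that $1\le\xi^{-\varepsilon}\le e$. With $W=\mathbb E[\xi^{1-\varepsilon}]\le e\mu$,
$$\mathbb E[(\xi')^{1-\varepsilon}]\le W+(1-\varepsilon)\mathbb E[\xi^{-\varepsilon}(\xi'-\xi)]-\varepsilon B.$$
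By concavity of the logarithm,
$$\mathbb E\log\mathbb E[(\xi')^{1-\varepsilon}\mid\sigma]\le\log W+\frac{\mathbb E[(\xi')^{1-\varepsilon}]-W}{W}.$$
The deficit is therefore at least $\Lambda\varepsilon B/W\ge B/(e\mu)$.

**Last two terms.** For $x\ge0$ and $0<y\le1$,
$$\sqrt x\le\sqrt y+\frac{x-y}{2\sqrt y}-\frac12(\sqrt x-\sqrt y)^2.$$
The deficits are at least $\Lambda^2A/2$ and $\Lambda^2B/2$.

The total deficit is thus at least $(1+\Lambda^2\mu)(A+B)/(e\mu)$. The conditional Cauchy–Schwarz inequality gives $B\ge\mathbb E[(\sqrt{\mu'_\sigma}-\sqrt{\mu_\sigma})^2]$. Since $q^\xi_f=q_f\,\mathbb E[\xi\mid\sigma=f]/\mu$,
$$A+B\ge\tfrac12\,\mathbb E\big[(\sqrt{\mu_\sigma}-\sqrt\mu)^2\big]=\tfrac\mu2\operatorname{Hel}(q^\xi,q).$$
The result follows because $2e<6$. ∎

## F Proof of Proposition 1

Take $G_\Sigma$ with $\Sigma=\{0,1,\frac32\}$, for which $\alpha=4/7$. The probes for $s=1$ have penalty $1$, and those for $s=\frac32$ have penalty $W_1$. Let
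$$B=n^{4/7}(\log n)^{1/7},\qquad\tau=\sqrt{(\log n)/B},\qquad\varepsilon=B/n.$$
Then $B\tau^2=\log n$ and $B\varepsilon^2/\tau=1$, while $B/(n\tau)=n^{-1/7+o(1)}$. For $\iota\in\{-1,0,1\}$, $\zeta\in\{-1,1\}$ and large $n$, let environment $(\iota,\zeta)$ have means
$$(x_1,y_1,z_1)=(\tfrac12-\tau,\ \tfrac12+2\iota\tau,\ \tfrac12+\tau),\qquad(x_{3/2},y_{3/2},z_{3/2})=(\tfrac12-\varepsilon,\ \tfrac12+2\zeta\varepsilon,\ \tfrac12+\varepsilon).$$
Write $\mathbb P_{\iota\zeta}$ for the law of the actions and feedback. Suppose that $R_n^*=o(B)$ along a subsequence, and fix policies achieving this.

By (8) and (15), under $\mathbb P_{0\zeta}$ the expected number of probes is $o(B)$ for $s=1$ and $o(B/\tau)$ for $s=\frac32$. The chain rule gives
$$\operatorname{KL}(\mathbb P_{0\zeta},\mathbb P_{\pm1,\zeta})=o(B\tau^2)=o(\log n),\qquad\operatorname{KL}(\mathbb P_{0,1},\mathbb P_{0,-1})=o(B\varepsilon^2/\tau)=o(1).\tag{18}$$

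Each of the first two silent actions for $s=1$ has penalty $\tau$ in one of the environments $(\pm1,\zeta)$. In that environment, Markov's inequality shows that it is played more than $n/10$ times with probability at most $n^{-1/7+o(1)}$. For any event $\mathcal E$ and laws $\mathbb P,\mathbb P'$,
$$\mathbb P(\mathcal E)\log(1/\mathbb P'(\mathcal E))\le\operatorname{KL}(\mathbb P,\mathbb P')+\log2.$$
By (18), the same event therefore has probability $o(1)$ under $\mathbb P_{0\zeta}$.

In environment $(0,\zeta)$ exactly one other action $a_\zeta$ has zero penalty, and $a_1\ne a_{-1}$. Every remaining action has penalty at least $\varepsilon$, so it is played $o(B/\varepsilon)=o(n)$ times in expectation. Hence $a_\zeta$ is played more than $n/2$ times with $\mathbb P_{0\zeta}$-probability $1-o(1)$. These two events are disjoint, which contradicts the second bound in (18) by Pinsker's inequality. ∎
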